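\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\IP}{\mathsf{IP}}
\newcommand{\LP}{\mathsf{LP}}
\newcommand{\bF}{\bar F}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}
\title{Max-product, Linear Programming and Tractability Have the Same Threshold for Randomly Weighted Independent Set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the max-weight independent set (MWIS) problem, tightness of the LP relaxation is necessary for the convergence of max-product from uninformative messages, but is not sufficient. We prove a converse for random weights on locally tree-like graphs. Fix a degree bound and any weight density with finite mean, and let each node be active with probability $p$. The LP is asymptotically tight on all graphs of large girth if and only if max-product converges on all such graphs for every smaller value of $p$.

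We also show that max-product cannot be improved upon. Below its convergence threshold it finds a nearly optimal set in a constant number of rounds. Above that threshold there is no polynomial-time approximation scheme, under standard complexity assumptions. The main step shows that an oscillation of max-product, even around a suboptimal fixed point, forces a discontinuity of the true optimum on some other graph with the same degree bound.

For exponential weights and maximum degree $\Delta$, the common threshold is $\min\{1,\,2\Delta^{\Delta-2}/(\Delta-1)^{\Delta-1}\}$.
\end{abstract}

\section{Introduction}

Max-product is about the simplest distributed heuristic for the MWIS problem: in each round a node subtracts incoming messages from its weight and forwards the positive part. Sanghavi, Shah and Willsky \cite{SSW} proposed it for wireless scheduling. They proved that, started from zero messages, it never settles on an answer that disagrees with the LP relaxation, and Even and Halabi \cite{EH} extended this to packing problems. For matching the implication can be reversed \cite{SMW,BBCZ}, and likewise under the exchange conditions of Park and Shin \cite{PS}. For MWIS it cannot. The exact relation between the two methods is a question raised in \cite{SSW}. Behind it lies a practical one: when max-product fails, would a more elaborate algorithm succeed?

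We answer both questions when the graph is locally tree-like but otherwise arbitrary, and the weights are independent and identically distributed. In scheduling terms, the interference graph is fixed and the backlogs are random.

The closest earlier results are due to Gamarnik and coauthors. Gamarnik, Nowicki and Swirszcz \cite{GNS} computed the optimum on sparse random graphs when the two-step recursion for the message distribution has a unique fixed point. For exponential weights on regular graphs this holds exactly up to degree four. Gamarnik, Goldberg and Weber \cite{GGW} gave an approximation scheme for exponential weights on all graphs of degree at most three, and proved hardness above an unspecified large degree. Without random weights, the uniqueness threshold on the tree is known to be the computational threshold for \emph{counting} independent sets \cite{Weitz,Sly,SS}.

For a general weight density there is a new obstacle. The message recursion is infinite-dimensional, and max-product may be trapped by a fixed point that has nothing to do with the optimum. Its failure on a graph therefore need not show in the LP, or in the optimum, of that graph.

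\subsection{Our contributions}

Section \ref{sec:lp} describes the model and the facts we need about the LP. Section \ref{sec:mp} states the main theorem: max-product, the LP, and polynomial-time algorithms all stop working at the same load.

Section \ref{sec:cov} shows that true optima on bipartite graph covers define fixed points of the message recursion. Section \ref{sec:conv} removes the obstacle above. If these fixed points vary continuously as nodes are switched off, they sweep out all other fixed points, and max-product converges.

Section \ref{sec:hard} turns any failure of continuity into an integrality gap and a reduction from Max-Cut. The use of two phases of a bipartite graph to encode a cut is due to Sly \cite{Sly}. Our version needs no description of the phases and no bound on their number.

Section \ref{sec:exp} computes the threshold for exponential weights.

\section{MWIS with Random Weights, and its LP Relaxation}\label{sec:lp}

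Fix $\Delta\ge3$. Input graphs have maximum degree at most $\Delta$. We write $\cN(i)$ for the neighbors of $i$, and $\cN[i]=\cN(i)\cup\{i\}$. Given weights $w\ge0$, let $\IP(G)$ be the weight of an MWIS, and let
\[
\LP(G)=\max\Big\{\sum_i w_ix_i:\ x\in[0,1]^V,\ x_i+x_j\le1\text{ for all }(i,j)\in E\Big\}.
\]
On bipartite graphs $\LP=\IP$ \cite{Sch}.

Fix a distribution $F$ on $(0,\infty)$ with a density and a finite mean. At \emph{load} $p\in(0,1]$ the weights are independent. Each is drawn from $F$ with probability $p$, and is $0$ otherwise. We write $W$ for such a weight, $\mu=\E W$, and
\[
\bF(s)=\PP(W>s)=\int_s^\infty f,\qquad s\ge0 .
\]

The value of the LP is a local quantity. This is well known \cite{KMW}, and the form we need has a short proof.

\begin{lemma}\label{lem:local}
Consider two sequences of random weighted graphs with deterministic sizes, bounded degrees and uniformly integrable weights. Suppose that, for every $r$, the laws of the weighted $r$-ball around a uniform node differ by $o(1)$ in total variation. Then the values of $\E\,\LP$ per node differ by $o(1)$.
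\end{lemma}
\begin{IEEEproof}
We may truncate the weights at a constant $w^*$. By duality, $\LP$ is the minimum over $\lambda\in[0,w^*]^E$ of $\sum_e\lambda_e+\sum_i(w_i-\sum_{e\ni i}\lambda_e)_+$. The subgradients have entries in $[-1,1]$. Take $r$ projected subgradient steps of size $w^*/\sqrt r$ from $0$. The averaged iterate is within $w^*|E|/\sqrt r$ of optimal, and its value is a sum of bounded functions of the $(r+1)$-balls.
\end{IEEEproof}

\section{Max-product and its Threshold}\label{sec:mp}

Max-product starts from $\gamma^0=0$ and computes
\[
\gamma^{t+1}_{i\to j}=\Big(w_i-\sum_{k\in\cN(i)-j}\gamma^t_{k\to i}\Big)_+,\qquad C_i^t=\sum_{k\in\cN(i)}\gamma^t_{k\to i}.
\]
The update reverses order, so $\gamma^0\le\gamma^2\le\dots\le\gamma^3\le\gamma^1$. At stage $t$, node $i$ is \emph{accepted} if $w_i>C_i^{2t+1}$. It is \emph{rejected} if $w_i=0$ or $w_i<C_i^{2t}$, and \emph{undecided} otherwise.

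\begin{lemma}[\cite{SSW}, Section V; see also \cite{EH}, Theorem 4]\label{lem:ssw}
Delete the nodes of weight zero. Every LP optimum equals $1$ at accepted nodes and $0$ at rejected nodes.
\end{lemma}

The accepted set $I_t$ is therefore independent, and $w(I_t)\ge\LP(G)-w(\text{undecided nodes})$.

Let $u_t(p)$ be the supremum of the expected fraction of undecided nodes at stage $t$, over graphs of girth greater than $4t+3$. We say that max-product \emph{converges at load $p$} if $u_t(p)\to0$. Define
\[
p_c=p_c(\Delta,F)=\sup\{p\in[0,1]:\ \text{max-product converges at every load below }p\}.
\]

\begin{theorem}\label{thm:main}
For every $\Delta$, $F$ and load $p$ the following hold.
\begin{enumerate}
\item Let $p\le p_c$ and $\eps>0$. There are $t$ and $\beta$ such that, if each weight is independently set to zero with probability $\beta$ before max-product is run, then
\[
\E\,w(I_t)\ge(1-\eps)\,\E\,\LP(G)
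\]
on every graph of girth greater than $4t+3$. If $p<p_c$, one can take $\beta=0$.
\item Let $p>p_c$. There is an $\eps>0$ such that, for every $g$:
\begin{enumerate}
\item some graph of girth at least $g$ has $\E\,\IP\le(1-\eps)\,\E\,\LP$;
\item no randomized polynomial-time algorithm returns an independent set of expected weight at least $(1-\eps)\,\E\,\IP$ on all graphs of girth at least $g$, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.
\end{enumerate}
\end{enumerate}
If $F$ can be sampled in polynomial time, the last conclusion becomes $\mathrm{NP}=\mathrm{RP}$.
\end{theorem}

Algorithms access the weights through their binary digits. Sampling means producing any requested number of digits, with exponentially small statistical error.

We note two consequences before turning to the proof. First, the LP is asymptotically tight at load $p$ on all graphs of large girth exactly when $p\le p_c$. This is a converse to Lemma \ref{lem:ssw}. The quantifier over graphs is essential. On bipartite $5$-regular graphs of large girth with exponential weights, the LP is exact, while max-product oscillates by Section \ref{sec:exp}.

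Second, it suffices to observe an oscillation on one tree. Suppose that, at some load, the even and odd message distributions on the $\Delta$-regular tree have different limits. Then approximation is hard at every larger load, whether or not those limits describe an optimum.

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Let $p\le p_c$. Max-product converges at load $(1-\beta)p$ for all $\beta>0$, and also for $\beta=0$ if $p<p_c$. Zeroing weights costs at most $\beta\mu|V|$ in expectation. Since $W$ is integrable, the expected weight of the undecided nodes, divided by $|V|$, tends to zero uniformly as $t\to\infty$. Also $\E\,\LP\ge\mu|V|/(\Delta+1)$. Part 1 now follows from Lemma \ref{lem:ssw}.

If $p>p_c$, max-product fails at some load below $p$. By Theorem \ref{thm:conv} there is then a \emph{jump} at load $p$, a notion defined at the end of the next section. Theorem \ref{thm:hard} derives part 2 from a jump.
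\end{IEEEproof}

\section{Optima on Bipartite Covers}\label{sec:cov}

The load $p$ is fixed in Sections \ref{sec:cov}--\ref{sec:hard}. For a node $u$ of a weighted graph $Y$, define its \emph{cost} and, as in \cite{GNS}, its \emph{bonus}:
\[
C_u(Y)=\IP(Y-u)-\IP(Y-\cN[u]),\qquad B_u(Y)=\IP(Y)-\IP(Y-u)=(w_u-C_u(Y))_+ .
\]
If the neighbors of $u$ lie in distinct components of $Y-u$, then $C_u(Y)=\sum_{k\in\cN(u)}B_k(Y-u)$. Adding an edge forces one of its endpoints out, so
\begin{equation}\label{eq:edge}
\IP(Y+uv)=\IP(Y)-\min\{B_u(Y),B_v(Y)\}.
\end{equation}

\subsection{Comparison lemmas}

In a bipartite graph put $\sigma_v=1$ on the left and $\sigma_v=-1$ on the right. Write $w\preceq w'$ if $\sigma_vw_v\le\sigma_vw'_v$ for all $v$. \emph{Increasing} refers to this order, in the weak sense.

\begin{lemma}\label{lem:mono}
(a) In a bipartite graph, $\sigma_uB_u$ is an increasing function of the weights.

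(b) In any graph $Y$, let $Z$ be a set of nodes disjoint from $\cN[u]$. Then $B_u(Y)$ lies between the least and the greatest of $B_u(Y-Z-\cN(I))$, over independent sets $I\subseteq Z$.
\end{lemma}
\begin{IEEEproof}
(a) Indicator vectors of independent sets form a sublattice for $\preceq$, and $w\cdot x$ is supermodular in $(w,x)$. Hence $\IP$ is supermodular in $w$. The quantity $\sigma_uB_u$ is an upward increment of $\IP$ in coordinate $u$, so it increases in the other coordinates. It clearly increases in coordinate $u$ too.

(b) Both $\IP(Y)$ and $\IP(Y-u)$ are maxima over the choice of $I$. A difference of maxima lies between the extreme differences.
\end{IEEEproof}

We now let each node $v$ be \emph{on} independently with probability $q_v\in(0,1)$. An on node has weight distributed as $W$, and an off node has weight $0$. Put $q^h=q+h\sigma$, and call $h$ the \emph{field}. The \emph{top} state of a set of nodes has its left nodes on and its right nodes off. The \emph{bottom} state is the reverse. Rare local disturbances are dominated by a small field.

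\begin{lemma}\label{lem:block}
Let $q\in[c,1-c]^V$, and let $U_i$ be disjoint sets of at most $n_0$ nodes. Each $U_i$ is flagged with probability at most $\delta$. Assume that the pairs (flag, states on $U_i$) are independent of each other and of all remaining randomness. Let $K=(2/c)^{n_0}$ and $K\delta\le c/2$. If flagged sets are reset to top, the mean of an increasing function is at most its mean under $q^{K\delta}$. If they are reset to bottom, it is at least its mean under $q^{-K\delta}$.
\end{lemma}
\begin{IEEEproof}
Treat one set at a time, averaging over the rest. This leaves an increasing function $\psi$ of the states on that set. Let $\omega=\psi(\text{top})-\psi(\text{bottom})$. Resetting changes the mean by at most $\delta\omega$. The derivative of the mean in the field is at least $(c/2)^{n_0}\omega$, as one sees by keeping only the increments along a chain from bottom to top.
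\end{IEEEproof}

\subsection{The message recursion}

Let $G=(V,E)$ be connected and bipartite. We describe a nonnegative random variable $B$ by its tail $s\mapsto\PP(B>s)$. Given tails $r=(r_e)$ on the directed edges, one round of max-product with independent inputs yields the tails
\[
\Psi_q(r)_{u\to x}(s)=q_u\,\E\,\bF\Big(s+\sum_{k\in\cN(u)-x}B_k\Big),
\]
where the $B_k$ are independent with tails $r_{k\to u}$. The edges $k\to u$ in this sum are the \emph{children} of $u\to x$.

Write $r\preceq r'$ if $\sigma_ur_{u\to x}\le\sigma_ur'_{u\to x}$ on every edge. Then $\Psi_q(r)$ is increasing in $q$ and in $r$. For $e=(u\to x)$, with sums over the children $e'$ of $e$,
\begin{align}
\|\Psi_q(r)_e-\Psi_{q'}(r')_e\|_1&\le\textstyle\sum\|r_{e'}-r'_{e'}\|_1+\mu|q_u-q'_u|,\label{eq:l1}\\
|\Psi_q(r)_e-\Psi_{q'}(r')_e|&\le\big(\textstyle\sum\|r_{e'}-r'_{e'}\|_\infty+|q_u-q'_u|\big)\bF.\label{eq:linf}
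\end{align}
The first holds because the $L^1$ distance of tails is the Wasserstein distance. The second holds because $y\mapsto\bF(s+y)$ has total variation $\bF(s)$.

All message and bonus tails lie in the closed convex hull of the translates $\bF(\cdot+y)$, $y\ge0$. This set is equicontinuous and dominated by $\bF$. It is therefore compact, and the $L^1$, $L^2$ and uniform distances are uniformly equivalent on it. We put $|r-r'|=|V|^{-1}\sum_e\|r_e-r'_e\|_1$.

Fix finite normal covers $X_N$ of $G$ with girth tending to infinity. They exist because free groups are residually finite; if $G$ is a tree, take $X_N=G$. Normality makes all lifts of an edge equivalent. Lift $q$ to $X_N$, draw the states and weights independently, and define
\[
\rho(q)_{u\to x}(s)=\lim_N\PP\big(B_u(X_N-x)>s\big).
\]
All limits in $N$ are taken along one fixed nonprincipal ultrafilter. By Lemma \ref{lem:mono}, $\rho$ is increasing in $q$. Call $q$ \emph{regular} if $\rho$ is continuous at $q$. By monotonicity, $q^h$ is regular for all but countably many $h$.

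\begin{lemma}\label{lem:cav}
Let $q$ be regular. Let $T$ be a finite subtree of the universal cover, viewed inside $X_N$, and let $u\in T$. Then $C_u(X_N-(T-u))$ converges in law to $\sum_{k\in\cN(u)\setminus T}B_k$, where the $B_k$ are independent with tails $\rho(q)_{k\to u}$. In particular, $\rho(q)=\Psi_q(\rho(q))$.
\end{lemma}
\begin{IEEEproof}
Say $u$ is on the left, with neighbors $k_1,\dots,k_d$ outside $T$. Fix $y\ge0$. Let $a(h)$ be the limit of $\E(y-C)_+$ under $q^h$, where $C$ is the cost in question. Let $a'(h)$ be the same quantity for the independent sum. Both are nondecreasing in $h$, and $a'$ is continuous at $0$. It suffices to show that $a(0)=a'(0)$.

Greedily choose $\Omega(|X_N|)$ translates of $T$ with disjoint closed neighborhoods. Take $d+1$ independent copies of $X_N$ under $q^h$. Flag each translate with probability $\delta$. At each flagged translate, assign the roles $0,\dots,d$ to the copies by an independent uniform permutation. In the copy with role $0$, switch off $T-u$ and give $u$ the weight $y$; call this node a \emph{probe}. In the other copies switch off $u$. This defines a weighted graph $Y$.

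Obtain $Y'$ from $Y$ as follows. At each flagged translate and for each $i$, cross over the two copies of the edge $uk_i$ that have roles $0$ and $i$.

Both graphs cover $X_N$, so they are bipartite. A ball of fixed radius around a uniform node projects injectively to $X_N$. Explore it outwards. With or without crossings, the role met at each flagged translate is uniform and independent of those met earlier. The two balls thus have the same law, and Lemma \ref{lem:local} gives
\[
\E\,\IP(Y)-\E\,\IP(Y')=o(|X_N|).
\]

Without the probes, $Y$ and $Y'$ have the same optimum. Insert the probes one at a time, each insertion gaining the bonus of that probe. Apply Lemma \ref{lem:mono} with $Z$ the set of earlier probes. The gain lies between the two values obtained by resetting the closed neighborhoods of all other flagged translates, in all copies, to bottom and to top.

By Lemma \ref{lem:block}, the mean gain in $Y$ is asymptotically between $a(h-K\delta)$ and $a(h+K\delta)$. In $Y'$ the neighbors of the probe lie in distinct copies, so the same bounds hold with $a'$. The total gains agree up to $o(|X_N|)$, so
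\[
a(h-K\delta)\le a'(h+K\delta),\qquad a'(h-K\delta)\le a(h+K\delta).
\]
Take $h=\pm K\delta$ and let $\delta\to0$. The last assertion of the lemma is the case where $T$ is an edge.
\end{IEEEproof}

Let $J(q)=\lim_N\E\,\IP(X_N)/|X_N|$. It is $\mu/|V|$-Lipschitz in each $q_v$. Before the limit, its derivative in the field is
\[
m_N(q)=|X_N|^{-1}\sum_v\sigma_v\,\E(W-C_v(X_N))_+ .
\]
This is increasing in $q$. So $h\mapsto J(q^h)$ is convex, with subgradient $m(q^h)=\lim_Nm_N(q^h)$. At regular $q$, Lemma \ref{lem:cav} with $T=\{v\}$ gives
\begin{equation}\label{eq:mag}
m(q)=\cM(\rho(q)),\qquad \cM(r)=\frac1{|V|}\sum_v\sigma_v\,\E\Big(W-\sum_{k\in\cN(v)}B_k\Big)_+,
\end{equation}
with independent $B_k$ of tails $r_{k\to v}$. The functional $\cM$ is increasing, and $|\cM(r)-\cM(r')|\le|r-r'|$.

\smallskip
\noindent\textbf{Definition.} There is a \emph{jump} at load $p$ if some $c>0$ has the following property. For every $\eps\in(0,c)$ there are a connected bipartite $G$ of maximum degree at most $\Delta$ and a vector $q\in[c,1-c]^V$ with
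\[
|\rho(q^\eps)-\rho(q^{-\eps})|\ge c .
\]

\section{Convergence in the Absence of a Jump}\label{sec:conv}

The definition of a jump refers only to true optima. It nevertheless controls the iterative algorithm.

\begin{theorem}\label{thm:conv}
If there is no jump at load $p$, then max-product converges at every load below $p$.
\end{theorem}

Without a jump, every $q$ is regular on every $G$. We use this to exclude spurious fixed points. The argument follows the sweeping principle for monotone equations \cite{Sat}, and is close in spirit to the Maxwell construction of coding theory \cite{MMU}.

\begin{lemma}\label{lem:sweep}
Assume there is no jump. Suppose that $\eta>0$ and that $\sigma_u(\Psi_q(r)-r)_{u\to x}\ge\eta\bF$ on every directed edge. Then $\rho(q)\succeq r$.
\end{lemma}
\begin{IEEEproof}
The hypothesis gives $r\le(1-\eta)\bF$ on edges leaving the left, and $r\ge\eta\bF$ on edges leaving the right. Let $\bar q$ equal $1-\kappa$ on the left and $\kappa$ on the right. Since $\rho(\bar q)$ is a fixed point, it is at most $\kappa\bF$ from the right, and hence at least $(1-\kappa)^\Delta\bF$ from the left. For small $\kappa$ we get $\bar q\succeq q$ and $\rho(\bar q)\succeq r$.

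Consider the points $q'$ on the segment from $q$ to $\bar q$ that satisfy $\rho(q')\succeq r$. They form a nonempty closed set. At such a point,
\[
\rho(q')=\Psi_{q'}(\rho(q'))\succeq\Psi_q(r),
\]
so the inequality holds with margin $\eta\bF$. By regularity and \eqref{eq:linf}, it persists near $q'$. The set is thus also open, and it contains $q$.
\end{IEEEproof}

We need convergence uniformly over graphs. We therefore apply the lemma to an iterate that has almost stopped moving, and repair the few places where it has not.

\begin{IEEEproof}[Proof of Theorem \ref{thm:conv}]
The load $(1-\beta)p$ corresponds to $q\equiv1-\beta$. Let $r^0=0$ and $r^{t+1}=\Psi_q(r^t)$. On a graph of large girth, the messages entering a node are independent, independent of its weight, and have tails $r^t$. The recursion is the same on the bipartite double cover. So we may analyze it on a connected bipartite $G$.

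Under each $r^t$, every $B_k$ vanishes with probability at least $\beta$. Hence
\begin{equation}\label{eq:floor}
\E\,\bF\big(s+\textstyle\sum B_k\big)\ge\beta^\Delta\bF(s).
\end{equation}
Put $\kappa=(1-\beta)\beta^\Delta/2$ and fix $\zeta\in(0,\kappa)$. As there is no jump, some $h\in(0,\zeta/2)$, independent of $G$, satisfies $|\rho(q^{2h})-\rho(q^{-2h})|\le\zeta$. Put $\eta=h\beta^\Delta/2$.

Call $u$ \emph{bad} at time $t$ if
\[
\sum_{k\in\cN(u)}\|r^{2t-1}_{k\to u}-r^{2t+1}_{k\to u}\|_\infty>\eta .
\]
The odd iterates decrease, so $\sum_{t\ge1}|r^{2t-1}-r^{2t+1}|\le\Delta\mu$. By the equivalence of distances, there is a $t_0$ independent of $G$ such that, at some time $1\le t\le t_0$, the fraction of bad nodes is at most $\zeta h/\mu$. Fix this $t$.

Let $r$ equal $r^{2t+1}$ on edges leaving the left and $r^{2t}$ on edges leaving the right. Let $\hat q$ equal $\kappa$ at bad right nodes and $q^h$ elsewhere. We check the hypothesis of Lemma \ref{lem:sweep}, using \eqref{eq:linf} and \eqref{eq:floor}.
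\begin{itemize}
\item From a left node, $\Psi_{\hat q}(r)\ge r^{2t+1}+2\eta\bF$.
\item From a right node that is not bad, $\Psi_{\hat q}(r)\le r^{2t+2}-2\eta\bF\le r^{2t}-\eta\bF$.
\item From a bad right node, $\Psi_{\hat q}(r)\le\kappa\bF\le r^{2t}-\kappa\bF$, and $\kappa\ge\eta$.
\end{itemize}
Thus $r\preceq\rho(\hat q)$. By \eqref{eq:mag}, convexity and the Lipschitz bound on $J$,
\[
\cM(r)\le m(\hat q)\le\frac{J(\hat q^h)-J(\hat q)}h\le\frac{J(q^{2h})-J(q^h)}h+2\zeta\le m(q^{2h})+2\zeta .
\]
Define $r'$ like $r$, with the sides exchanged. The same argument gives $\cM(r')\ge m(q^{-2h})-2\zeta$. Therefore $\cM(r)-\cM(r')\le5\zeta$.

On any graph of girth greater than $4t_0+3$, and by monotonicity in $t$, this says that
\[
\frac1{|V|}\sum_v\E\big[(W-C_v^{2t_0})_+-(W-C_v^{2t_0+1})_+\big]\le5\zeta .
\]
At an undecided node the bracket equals $W-C_v^{2t_0}$. Splitting according to whether it exceeds $\sqrt\zeta$, we get
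\[
u_{t_0}\big((1-\beta)p\big)\le5\sqrt\zeta+\sup_{y\ge0}\big[\bF(y)-\bF(y+\sqrt\zeta)\big].
\]
The right side tends to zero with $\zeta$.
\end{IEEEproof}

\section{From a Jump to Hardness}\label{sec:hard}

\begin{theorem}\label{thm:hard}
If there is a jump at load $p$, the conclusions of part 2 of Theorem \ref{thm:main} hold.
\end{theorem}

We will join copies of a cover at the ends of long pendant paths. Such a path passes essentially one mode of the message distribution. This lets us cancel the average effect of a new edge by shortening paths that were already present. What remains is a Max-Cut objective.

Let $c$ be the constant of the jump. In this section $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(0,\infty)$.

\subsection{Pendant paths}

\begin{lemma}\label{lem:sites}
For each $\ell$ there is a $c_\ell>0$ with the following property. Let $\eps$ be small enough, and let $G,q$ witness the jump. For large $N$, the cover $X_N$ contains at least $c_\ell|X_N|$ paths $u,x_1,\dots,x_\ell$ with disjoint closed neighborhoods and with all nodes $u$ on one side, such that
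\[
\|\rho(q^h)_{u\to x_1}-\rho(q^{-h})_{u\to x_1}\|_1\ge c':=c/(4\Delta^2)\qquad\text{for }2\eps\le h<c .
\]
\end{lemma}
\begin{IEEEproof}
Choose $h\in[\eps,2\eps]$ with $q^{\pm h}$ regular, and let $d(e)=\|\rho(q^h)_e-\rho(q^{-h})_e\|_1\le\mu$. At least $c|V|/(2\mu)$ edges have $d(e)\ge c/(2\Delta)$. By Lemma \ref{lem:cav} and \eqref{eq:l1}, $d(e)$ is at most $4\eps\mu$ plus the sum of $d$ over the children of $e$.

In the universal cover, call $u\to x$ \emph{long} if it extends to a path $u,x=x_1,\dots,x_\ell$. If the reverse of $e$ is not long, the descendants of $e$ form a tree of depth less than $\ell$, and so $d(e)=O_\ell(\eps)$.

Start from an edge with $d(e)\ge c/(2\Delta)$. Suppose that two of its children have long reverses. Then all its children are long, and we stop at one with $d\ge(d(e)-4\eps\mu)/\Delta$. Otherwise some child has $d\ge d(e)-O_\ell(\eps)$, and we move to it and repeat. After $\ell$ such moves the current edge is long.

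Either way we reach a long edge with $d\ge c'$ within distance $\ell+1$. Lift these edges to $X_N$, keep the more common side, and choose greedily. Monotonicity extends the bound to larger $h$.
\end{IEEEproof}

Passing through one on node of a path sends a tail $r$ to
\[
\Theta r=\bF-Ar,\qquad (Ar)(s)=\int_0^\infty f(s+y)r(y)\,dy .
\]

\begin{lemma}\label{lem:filter}
For every $\zeta>0$ there are an even $k$ and a $d_0>0$ with the following property. Let $0\le R^-\le R^+\le\bF$ and $\|R^+-R^-\|_1\ge c'$. Put $L^\pm=\Theta^kR^\pm$ and $D=(L^+-L^-)/2$. Then $D\ge0$ and $\|D\|\ge d_0$. Moreover, for some $\theta\in[0,1]$, the tail $S=\Theta^k(\theta\bF)$ satisfies
\[
\|S-(L^++L^-)/2\|\le\zeta\|D\| .
\]
\end{lemma}
\begin{IEEEproof}
Let $b\le\infty$ be the upper end of the support of $f$. On $L^2(0,b)$ the operator $A$ is self-adjoint, with norm at most $\|f\|_1$. It is compact, since bounded $f$ of bounded support give Hilbert--Schmidt operators.

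With $f_1=\min(f,1)$, the kernel of $A^2$ is at least $\int_0^\infty f_1(s+x)f_1(y+x)\,dx$. This is continuous, and positive on the diagonal. As $(0,b)$ is connected, $A^2$ is irreducible. By the Perron--Frobenius theorem for compact operators, its top eigenvalue $\lambda^2$ is simple, with a unit eigenfunction $\phi>0$ a.e. The rest of its spectrum lies in $[0,\lambda_1^2]$ for some $\lambda_1<\lambda$.

Choose $a>0$ with $\int_{\{\phi\le a\}}\bF\le c'/2$. Then $\langle R^+-R^-,\phi\rangle\ge ac'/2$. So $D=A^k(R^+-R^-)/2$ is nonnegative and has norm at least $\lambda^kac'/4$.

Choose $\theta\in[0,1]$ so that $\theta\bF-(R^++R^-)/2$ is orthogonal to $\phi$. Its image under $A^k$ has norm at most $\lambda_1^k\|\bF\|$. Now take $k$ large.
\end{IEEEproof}

\subsection{The construction}

\emph{Constants.} Let $\zeta$ be a small absolute constant. Take $k$ from Lemma \ref{lem:filter}, and put
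\[
\ell=2k+1,\qquad n_0=\ell(\Delta+1),\qquad \alpha=(c/2)^{n_0},\qquad K=4(4/c)^{n_0}.
\]
Let $\zeta'>0$ be sufficiently small in terms of all these constants, $c_\ell$, $d_0$ and $\mu$.

Fix a finite list of more than $\Delta\mu/\zeta'$ positive numbers $\delta\le\zeta'$ whose intervals $[\zeta'\delta/2,\,4K\delta]$ are disjoint. Apply Lemma \ref{lem:sites} with $2\eps$ below all these intervals. This fixes $G$ and $q$. We may assume that the nodes $u$ are on the left.

The function $h\mapsto|\rho(q^h)-\rho(q^{-h})|$ is nondecreasing and at most $\Delta\mu$. It therefore grows by at most $\zeta'$ on one of the intervals. Fix the corresponding $\delta$. Choose $h_1\in[\zeta'\delta/2,\zeta'\delta]$ and $h_2\in[3K\delta,4K\delta]$ with $q^{\pm h_1}$ and $q^{\pm h_2}$ regular. Nothing so far depends on the required girth $g$.

\emph{Sites.} Take $X=X_N$ with $N$ large and girth at least $g$. Call the paths of Lemma \ref{lem:sites} \emph{sites}. The \emph{block} of a site consists of $x_1,\dots,x_\ell$ and their neighbors other than $u$. Its \emph{terminal} is $z=x_k$, a left node. Let $P_j$ be the state of the block in which exactly $x_1,\dots,x_j$ are on.

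Let $R^\pm$ be the average of $\rho(q^{\pm h_1})_{u\to x_1}$ over the sites. Take $L^\pm$, $D$, $\theta$ and $S$ from Lemma \ref{lem:filter}.

Let $L(h)$ be the tail of $B_z(X)$ under $q^h$, given that the block of $z$ is in state $P_k$, averaged over the sites. It is nondecreasing in $h$. Apply Lemma \ref{lem:cav} with $T$ the block together with $u$. For $h=\pm h_1,\pm h_2$ it shows that $L(h)$ differs by $o(1)$ from $\Theta^k$ applied to the site average of $\rho(q^h)_{u\to x_1}$. By the choice of $\delta$, monotonicity and \eqref{eq:mag}, we may thus assume that
\begin{equation}\label{eq:plateau}
\|L(\pm h)-S\mp D\|\le2\zeta\|D\|\quad(h_1\le h\le h_2),\qquad |m_N(q^{\pm h_2})-m_N(q^{\pm h_1})|\le2\zeta' .
\end{equation}

\emph{The instance.} Let $H$ be a cubic graph with $\nu$ nodes, and let
\[
\chi(H)=\min_{\xi\in\{\pm1\}^{\nu}}\sum_{ab\in E(H)}\xi_a\xi_b=|E(H)|-2\,\mathrm{maxcut}(H).
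\]
Fix a minimizer $\xi$. For $\tau\in[0,\delta]$ and $h\in[0,2K\delta]$, build a random graph as follows.
\begin{enumerate}
\item Each node $a$ of $H$ gets a \emph{gadget} made of $M$ disjoint copies of $X$, where $M$ is a large constant. Let $n$ be the number of sites in a gadget. Outside the blocks, its nodes are on according to $q^{h\xi_a}$.
\item Each site independently receives one of three types.
\begin{itemize}
\item With probability $\alpha_\tau=\alpha e^{3\alpha\tau}$ it is \emph{free}, and its block is in state $P_k$.
\item With probability $2\alpha-\alpha_\tau$ it is \emph{capped}. Its block is in state $P_{2k+1}$ with probability $\theta$, and in state $P_{2k}$ otherwise.
\item With probability $1-2\alpha$ it is \emph{ordinary}. The law of its state is chosen so that, at $\tau=0$, the block has overall the product law $q^{h\xi_a}$. This is possible because that law gives every state probability at least $\alpha$.
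\end{itemize}
\item For each edge $ab$ of $H$, each pair of sites $i\in a$, $j\in b$ receives a Poisson$(\tau/n)$ number of \emph{requests}. If there is a request and both sites are free, their terminals are joined by an edge, called a \emph{wire}.
\end{enumerate}
Let $\Phi(\tau,h)$ be the expected MWIS weight, divided by $n$. The reduction uses $\tau=\delta$ and $h=0$, which requires no knowledge of $\xi$.

\begin{lemma}\label{lem:value}
There is a number $\Lambda$, independent of $H$ and $M$, such that
\[
\Phi(\delta,0)=\Lambda\nu-\delta\alpha^2\|D\|^2\big(\chi(H)+O(\zeta)\nu\big),
\]
where the implied constant is absolute.
\end{lemma}

We first derive the theorem, and then prove the lemma.

\subsection{Proof of Theorem \ref{thm:hard}}

Drop the wires at sites with more than one request, and the wires on cycles shorter than $g$. The expected number of the former is $O(\delta^2n\nu)$. The expected number of the latter is $O_{g,N}(\nu)$, because a cycle through $j$ wires can be placed in $O_{g,N}(\nu n^j)$ ways, each of probability at most $(\delta/n)^j$.

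Each dropped wire changes the expected optimum by at most $\mu$. Since $\delta\le\zeta'$ and $M$ is large, Lemma \ref{lem:value} still holds.

Now delete the off nodes. A wired terminal has degree two. So the result has maximum degree at most $\Delta$ and girth at least $g$. It is generated independently of its weights, which are i.i.d.\ copies of $W$. Its expected total weight is at most $\mu n\nu/c_\ell$. Since $\|D\|\ge d_0$, a change of order $\nu$ in $\chi(H)$ changes $\E\,\IP$ by a fraction bounded below independently of $g$.

\emph{Part 2(a).} We have $\chi/\nu=-1/2$ for $H=K_4$, and $\chi/\nu=-3/2$ for $H=K_{3,3}$. In both instances each site has Poisson$(3\delta)$ requests. As $M\to\infty$, the requests met in a bounded exploration lead, with probability tending to one, to uniform sites in distinct new copies of $X$.

Keep the off nodes, with weight zero. The local laws of the two instances then agree up to $o(1)$. By Lemma \ref{lem:local}, so do their LP values per node. Per node, the LP value for $K_4$ is therefore at least the MWIS value for $K_{3,3}$, up to $o(1)$. By Lemma \ref{lem:value}, this exceeds the MWIS value for $K_4$ by a constant. Some realization of the $K_4$ instance has the required gap.

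\emph{Part 2(b).} There is an absolute $a_0>0$ for which the following problem is NP-hard \cite{BK}: given a cubic graph $H$ and a number $\chi_0$, distinguish $\chi(H)\le\chi_0$ from $\chi(H)\ge\chi_0+a_0\nu$. Take $\zeta$ small compared with $a_0$.

For a small enough constant $\eps$, independent of $g$, the expected output weight of the supposed algorithm separates the two cases by $\Omega(n\nu)$. Estimate it by independent repetitions. When scoring outputs, truncate the weights at a large constant, so that Hoeffding's inequality applies. The finitely many real constants of the construction can be replaced by close rationals.

If $F$ can be sampled, this gives $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$. In general, the list of sampled weights does not depend on $H$. After amplification, one list of weights and coins works for all inputs of a given size, and its leading digits serve as advice. \hfill$\blacksquare$

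\subsection{Proof of Lemma \ref{lem:value}}

We interpolate in $\tau$, in the manner of Franz and Leone \cite{FL}.

\emph{Step 1: the derivative.} With bonuses computed in the whole graph, let
\[
\hat L_a(s)=\frac1n\sum_{i\in a}\mathbf 1\{i\text{ is free},\ B_{z_i}>s\},\qquad Y_a=\hat L_a-\alpha S .
\]
We have $\min(x,y)=\int_0^\infty\mathbf 1\{x>s\}\mathbf 1\{y>s\}\,ds$. So, by \eqref{eq:edge}, the requests contribute $-\sum_{ab}\E\langle\hat L_a,\hat L_b\rangle$ to $\partial_\tau\Phi$.

The change of types contributes $3\alpha\alpha_\tau/n$ times
\[
\sum_i\big(\E[\IP\mid i\text{ free}]-\E[\IP\mid i\text{ capped}]\big).
\]
At a site without requests, capping attaches the independent path $x_{k+1},x_{k+2},\dots$ to the terminal. Within that path the bonus of $x_{k+1}$ has tail $S$. Let $v_0$ be the expected optimum of the path. By \eqref{eq:edge}, the $i$th term is
\[
\big\langle\PP(B_{z_i}>\cdot\mid i\text{ free}),S\big\rangle-v_0+O(\ell\mu\delta),
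\]
where the error covers the event that $i$ has a request.

The types thus contribute $3\alpha\sum_a\E\langle\hat L_a,S\rangle-3\alpha^2v_0\nu+O(\ell\mu\delta\nu)$. Since $H$ is cubic, we can complete the square:
\begin{equation}\label{eq:der}
\partial_\tau\Phi=\Lambda_0\nu-\sum_{ab}\E\langle Y_a,Y_b\rangle+O(\ell\mu\delta\nu),\qquad \Lambda_0=\tfrac32\alpha^2\|S\|^2-3\alpha^2v_0 .
\end{equation}
The error is at most $\zeta\alpha^2\|D\|^2\nu$, because $\delta\le\zeta'$.

\emph{Step 2: bounding $Y_a$.} Couple the types at times $0$ and $\tau$ so that the only changes are from capped to free. Flag a site if its type changed or if it has a request. Within one gadget the flags are independent, and each has probability at most $4\delta$.

Consider an unflagged free site of gadget $a$. Apply Lemma \ref{lem:mono}, with $Z$ the union of the other gadgets. The bonus of the terminal lies between its two values in gadget $a$ alone, with all flagged blocks reset to bottom and to top. At a flagged site, bound the bonus by $0$ and by the weight drawn for the terminal.

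This gives pointwise bounds $Y_a^-\le Y_a\le Y_a^+$, where each $Y_a^\pm$ is an average of $M$ independent terms. Hence $\E\|Y_a^\pm-\E Y_a^\pm\|^2\le\mu/M$. Lemma \ref{lem:block}, applied to the blocks other than that of the site, gives
\[
\E Y_a^+\le\alpha\big(L(h\xi_a+K\delta)-S\big)+4\delta\bF,\qquad
\E Y_a^-\ge\alpha\big(L(h\xi_a-K\delta)-S\big)-4\delta\bF .
\]
Combine these bounds with \eqref{eq:plateau}. Up to an error whose root mean square norm is $O(\zeta)\alpha\|D\|$:
\begin{itemize}
\item for $h=0$, we have $|Y_a|\le\alpha D$ pointwise;
\item for $h=2K\delta$, we have $Y_a=\xi_a\alpha D$.
\end{itemize}
A multilinear function on a cube is minimized at a corner. So $|y_a|\le\alpha D(s)$ for all $a$ implies $\sum_{ab}y_ay_b\ge\alpha^2D(s)^2\chi(H)$. This is why intermediate phases do no harm. Integrating over $s$, and then integrating \eqref{eq:der} over $\tau$, we get
\begin{align}
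\Phi(\delta,0)-\Phi(0,0)&\le\delta\Lambda_0\nu-\delta\alpha^2\|D\|^2\big(\chi(H)-O(\zeta)\nu\big),\label{eq:up}\\
\Phi(\delta,2K\delta)-\Phi(0,2K\delta)&\ge\delta\Lambda_0\nu-\delta\alpha^2\|D\|^2\big(\chi(H)+O(\zeta)\nu\big).\label{eq:low}
\end{align}

\emph{Step 3: removing the field.} The field affects only the nodes outside blocks and the law of ordinary sites. Ordinary sites carry no wires. Therefore
\[
\partial_h\Phi=\frac1n\sum_a\xi_a\sum_{v\in a}\sigma_v\,\E(W-C_v)_+ .
\]
Here, if $v$ lies in a block, the expectation gives that block the product law and no wire.

At $\tau=0$ the inner sum equals $M|X|\,m_N(q^{h\xi_a})$. At $\tau=\delta$, the comparison of Step 2 places it between the two values $M|X|\,m_N(q^{h\xi_a\pm K\delta})$. Also $M|X|/n\le1/c_\ell$.

By \eqref{eq:plateau}, the difference $\partial_h\Phi(\delta,h)-\partial_h\Phi(0,h)$ is at most $2\zeta'\nu/c_\ell$ for $h_1\le h\le2K\delta$. For $h<h_1$ it is at most $2\mu\nu/c_\ell$. Its integral over $[0,2K\delta]$ is thus at most
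\[
(4K+2\mu)\zeta'\delta\nu/c_\ell\le\zeta\delta\alpha^2\|D\|^2\nu .
\]
So \eqref{eq:low} also holds with zero field, and it matches \eqref{eq:up}. Finally, $\Phi(0,0)/\nu$ depends on neither $H$ nor $M$. \hfill$\blacksquare$

\section{Exponential Weights}\label{sec:exp}

By Theorem \ref{thm:main}, one analysis of max-product locates all three thresholds.

\begin{theorem}\label{thm:exp}
Let $F$ be exponential, and let
\[
p^*=\frac{2\Delta^{\Delta-2}}{(\Delta-1)^{\Delta-1}} .
\]
Then $p_c=\min\{1,p^*\}$. For $p<p^*$ we have $u_t(p)=O((p/p^*)^t)$.
\end{theorem}

We have $p^*=32/27$ for $\Delta=4$ and $p^*=125/128$ for $\Delta=5$. With all nodes active, plain max-product is thus nearly optimal on every graph of large girth and degree at most four. Approximation is hard from degree five on. For large degrees, $p^*\sim2e/\Delta$.

\begin{IEEEproof}
Scale $F$ to have mean one. Put $d=\Delta-1$, $z=p/2$ and $z^*=p^*/2$. As in \cite{GNS}, lack of memory shows that each message has a tail of the form $2ae^{-s}$, with
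\[
a=z\prod_{k=1}^d(1-a_k).
\]
Missing children have $a_k=0$. The probability that a node is undecided is $p\prod(1-a_k^{2t})-p\prod(1-a_k^{2t+1})$, with products over its neighbors.

Let $z>z^*$, and take $\Delta$-regular graphs of large girth. The fixed point of $a\mapsto z(1-a)^d$ exceeds $1/(d+1)$. The derivative there has absolute value $da/(1-a)>1$. The map is injective, so the orbit of $0$ never hits this repelling point, and cannot converge to it. The even and odd limits differ, and max-product fails.

Let $z<z^*$. We use a potential function, as is common in proofs of correlation decay. Put $y_k=\sqrt{a_k/(1-a_k)}$, $s=\sum_k y_k$ and $\Pi=\prod_k(1+y_k^2)$. In the coordinates $\arcsin\sqrt a$, the absolute partial derivatives of the recursion sum to $s\sqrt{z/(\Pi-z)}$. We claim that
\begin{equation}\label{eq:ineq}
(1+s^2)/\Pi\le1/z^*\qquad\text{for all }y\ge0 .
\end{equation}

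At $y_k\equiv d^{-1/2}$ the left side equals $1/z^*>1$. Its upper limit at infinity is at most $1$. So it attains its maximum at a finite $y\ne0$. Its logarithmic derivative in $y_k$ is
\[
\frac{2s}{1+s^2}-\frac{2y_k}{1+y_k^2},
\]
which is positive at $y_k=0$. At the maximum, therefore, all $y_k$ are positive and lie in $\{s,1/s\}$. Since $y_k<s$, they all equal $1/s=d^{-1/2}$. This proves \eqref{eq:ineq}.

The square of the sum of derivatives is now at most $(z/z^*)(\Pi-z^*)/(\Pi-z)\le z/z^*$. Every two rounds thus contract by the factor $p/p^*$, on every tree of maximum degree $\Delta$.
\end{IEEEproof}

\section{Discussion}

On a single instance the LP can be much stronger than max-product. As a guarantee over all locally tree-like graphs of a given degree, with random weights, that advantage disappears. Neither the LP nor any other efficient method remains nearly optimal beyond the convergence threshold of max-product.

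The girth assumption cannot be removed from the positive statement about max-product, which already fails with constant probability on a triangle. We have not shown that some other algorithm reaches $p_c$ on graphs with short cycles. For exponential weights at full load on arbitrary graphs, \cite{GGW} covers degree at most three and Theorem \ref{thm:exp} covers degree at least five. Degree four with short cycles remains open.

Our proofs rely on the lattice structure of bipartite independent sets. Whether a similar principle holds for MAP problems without such an order is also open.

\end{document}
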